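\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Dobs}{D_{\mathrm{obs}}}
\newcommand{\Dint}{D_{\mathrm{int}}}
\newcommand{\mixdata}{\mathcal{D}_{\mathrm{mix}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{The exchange rate between observational and interventional samples in large Causal Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many interventional samples one observational sample can be worth in Bayesian causal discovery. The model is a linear Gaussian Structural Equation Model (SEM) on $d$ nodes. Each experiment selects $k$ nodes at random and sets them, with random signs, at least $\sqrt c$ standard deviations away from their means. Worth is measured by the exponential rate at which the posterior rejects a false hypothesis about the graph. For fixed $c$ and $k=o(d)$, we show that the largest possible exchange rate is $(1+o(1))(1+k/c)$. For every $k\le d-2$ it is at most $1+k/c$ times an explicit factor, which is bounded when $k\le d/2$. No faithfulness, sparsity or condition-number assumption is needed.

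The upper bound comes from an inequality between relative entropies: for any two acyclic models, even with conflicting causal orders, the average interventional divergence controls the observational one. For single-node interventions the constant $1+1/c$ is approached already by the posterior error of a complete graph. Consequently, at every fixed intervention strength there are networks whose optimal design is almost entirely observational, although in large networks that design gains at most a factor of about $1+1/c$ over never observing.
\end{abstract}

\section{Introduction}

A perturbation study divides its budget between experiments and unperturbed controls. The two kinds of data are not symmetric. Observations of a linear Gaussian system cannot separate Markov equivalent Directed Acyclic Graphs (DAGs), so no number of them replaces an experiment. The opposite substitution is less clear. An intervention leaves most mechanisms intact, but it may change the inputs of nearly all of them, and so hide a discrepancy that was visible in the unperturbed system.

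\citet{lungu2026} studied this trade-off for two nodes. They computed the exponent of posterior concentration as a function of the fraction $\eta$ of observational samples. When the cause is set more than one standard deviation from its mean, the best fraction is zero. Under weaker interventions on the cause, exchanging some experiments for observations can increase the exponent. Thus an observation can be worth more than an experiment. We ask \emph{how much more}, over all networks and all questions about their structure.

Our first contribution is the answer for randomly targeted experiments. Suppose that each one sets $k$ of the $d$ variables to $\pm\sqrt c$ standard deviations. When $k/d$ is small, $n$ observations and $m$ experiments are never worth more than about
\[
m+\Big(1+\frac kc\Big)n
\]
experiments, and the constant cannot be lowered. The bound does not depend on the graph, the weights or the noise variances.

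Our second contribution concerns the optimal mixture. The threshold of one standard deviation does not extend to large networks. For each fixed $c$, however large, we construct complete DAGs for which the best value of $\eta$ is arbitrarily close to $1$, even though every node is among the targets.

\section{Related work}

The closest work is \citet{lungu2026}, which treats two nodes and one fixed target. For any number of nodes, \citet{lungu2025} found posterior exponents under equal noise variances and purely observational data. The posterior for mixed data goes back to \citet{cooper1999}, and \citet{hauser2015} developed the Gaussian likelihood. Our Lemma~\ref{lem:exponent} combines that likelihood with the classical argument of \citet{berk1966}, and we claim no novelty for it.

It is known that observations are not needed for identifiability. \citet{hauser2015} prove consistency from interventional data alone, provided that no node is always a target. \citet{mazaheri2026} identify graphs from hard interventions under a weakened faithfulness assumption. These results do not bound the statistical cost of omitting observations. For two discrete variables, \citet{acharya2023} describe how the required number of experiments falls as observations are added.

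A separate literature compares causal models through their interventional laws. \citet{peyrard2021} bound the observational distance by $d+1$ times an average interventional distance. Their average includes the empty intervention, which supplies the bound. \citet{wildberger2023} define an interventional Kullback--Leibler divergence and give conditions under which it vanishes only for equal models. Theorem~\ref{thm:ineq} excludes the empty intervention, allows different graphs, and has an asymptotically sharp constant that does not grow with $d$. We know of no earlier bound of this kind. In form it resembles the inequality of \citet{han1978}, with intervention in place of marginalization. The proof uses the singular value inequality of \citet{mirsky1960} and the refinement of the arithmetic--geometric mean inequality due to \citet{tung1975}.

\section{Mixed-data setting}\label{sec:setting}

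\subsection{Model and interventions}

We consider the centered linear SEM on $d\ge3$ nodes,
\begin{equation}\label{eq:sem}
X=A^\top X+\epsilon,\qquad \epsilon\sim N\big(0,\mathrm{Diag}(\tau_1^2,\dots,\tau_d^2)\big),
\end{equation}
where $A$ is supported on a DAG $S$ and all $\tau_j>0$. We write $\theta=(A,\tau)\in\Theta_S$, and $P_\theta$ for the law of $X$. The true parameter is $\theta^*$, the true graph $S^*$ is the support of $A^*$, and $\sigma_i^2$ is the variance of $X_i$ under $P_{\theta^*}$.

Fix $1\le k\le d-2$, a strength $c>0$, and amplitudes satisfying
\begin{equation}\label{eq:strength}
y_i^2\ge c\,\sigma_i^2,\qquad 1\le i\le d.
\end{equation}
An experiment draws a uniformly random set $I$ of $k$ nodes and applies $do(X_I=Y)$, where $Y_i=\pm y_i$ with independent fair signs. The pair $(I,Y)$ is recorded. Let $P_\theta^{I,Y}$ be the resulting law of the other variables. For a parameter $\theta$ on any DAG, define the relative entropies
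\[
\Dobs(\theta):=D(P_{\theta^*}\|P_\theta),\qquad
\Dint(\theta):=\E_{I,Y}\,D\big(P_{\theta^*}^{I,Y}\,\|\,P_\theta^{I,Y}\big).
\]
When $k=1$ the sign does not affect the divergence, so one may use the fixed values $do(X_i=y_i)$, as in \citet{lungu2026}. We set
\[
p:=\frac kd,\qquad q:=\frac{(d-k)(d-k-1)}{d(d-1)}.
\]
Thus $q$ is the probability that neither of two given nodes is a target.

\subsection{Bayesian approach}

Every DAG receives positive prior mass, and given $S$ the parameters have a proper prior with a positive density on $\Theta_S$. The dataset $\mixdata$ consists of $n$ observational and $m$ interventional samples, all independent. We let $N=n+m\to\infty$ with $n/N\to\eta\in[0,1)$, and write $\bar\eta=1-\eta$. A \emph{hypothesis} $\cH$ is any nonempty set of DAGs. Examples are ``$i$ is not a parent of $j$'', ``$i$ is not an ancestor of $j$'' and ``the graph is not $S^*$''.

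For a linear form $Z$ in $X$, let
\[
Q_{j,\eta}(Z):=\eta\,\E_{\rm obs}[Z^2]+\bar\eta\,\E_{\rm int}\big[\mathbb I\{j\notin I\}Z^2\big],
\]
with both expectations under $\theta^*$. Let $r_j(S)$ be the minimum of $Q_{j,\eta}(X_j-Z)$ over linear forms $Z$ in the parents of $j$ in $S$.

\begin{lemma}\label{lem:exponent}
For every hypothesis $\cH$,
\begin{equation}\label{eq:exponent}
-\frac1N\log\pi(\cH\mid\mixdata)\xrightarrow{a.s.}D_\cH(\eta):=\min_{S\in\cH}D_S(\eta),
\end{equation}
where, with $\mu:=1-\bar\eta p$,
\begin{equation}\label{eq:DS}
D_S(\eta):=\min_{\theta\in\Theta_S}\big[\eta\Dobs(\theta)+\bar\eta\Dint(\theta)\big]
=\frac\mu2\sum_{j=1}^d\log\frac{r_j(S)}{\mu\,\tau_j^{*2}}.
\end{equation}
Moreover, $D_S(\eta)>0$ if and only if $S$ omits an edge of $S^*$.
\end{lemma}

We define the \emph{exchange rate} $R_{d,k}(c)$ as the least $R$ such that
\begin{equation}\label{eq:defR}
D_\cH(\eta)\le(\bar\eta+R\eta)\,D_\cH(0)
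\end{equation}
for every true model on $d$ nodes, all amplitudes satisfying \eqref{eq:strength}, every $\cH$ and every $\eta$. Multiplied by $N$, this says that the mixed dataset gives no more evidence against $\cH$, to first order, than $m+Rn$ experiments.

\section{Replacing Observations by Interventional Data}

The first theorem compares the two divergences for an arbitrary pair of models. Define
\[
K_{d,k}:=\min\Big\{\frac{18}{q},\ \frac1{(1-8p^{1/4})_+^{2}}\Big\},
\]
with $1/0=\infty$. This factor tends to $1$ as $k/d\to0$, and it is bounded by an absolute constant for $k\le d/2$.

\begin{theorem}\label{thm:ineq}
Let $\theta^*$ and $\theta$ be parameters of \eqref{eq:sem} on any two DAGs, and assume \eqref{eq:strength}. Then
\begin{equation}\label{eq:main}
\Dobs(\theta)\le K_{d,k}\Big(1+\frac kc\Big)\Dint(\theta).
\end{equation}
If $k=1$, then also
\begin{equation}\label{eq:single}
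\Dint(\theta)\ge\Big(\frac c{1+c}-\frac3d\Big)\Dobs(\theta).
\end{equation}
\end{theorem}

\begin{remark}
If the two DAGs share a causal order, each divergence is a sum of nonnegative terms, one per node, which can be compared one at a time. If the orders conflict, these terms have both signs and can cancel, as they do for observationally equivalent models. Our proof works with singular values instead. An intervention perturbs the matrix relating the two models' noise variables, and the response to the imposed values pays for the nuclear norm of that perturbation. Acyclicity implies that the perturbations preserve the log-determinant on average, after a normalization.
\end{remark}

\begin{remark}
Acyclicity cannot be dropped. Let the true variables be independent and standard, and let $\theta$ be a directed $d$-cycle with unit noise variances and all weights $w$. As $w\uparrow1$, $\Dobs(\theta)=dw^2/2-\log(1-w^d)$ diverges. Every intervention breaks the cycle, so $\Dint(\theta)$ stays bounded.
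\end{remark}

Together with a matching construction, Theorem~\ref{thm:ineq} determines the exchange rate.

\begin{theorem}\label{thm:rate}
For all $1\le k\le d-2$ and $c>0$,
\[
\frac{1+k/c}{1+c(1+c)/d}\ \le\ R_{d,k}(c)\ \le\ K_{d,k}\Big(1+\frac kc\Big).
\]
In particular, for fixed $c$ and $k=o(d)$,
\[
R_{d,k}(c)=(1+o(1))\Big(1+\frac kc\Big)\qquad\text{as }d\to\infty.
\]
For $k=1$ and $d>3(1+1/c)$ we also have $R_{d,1}(c)\le\big(\frac c{1+c}-\frac3d\big)^{-1}$.
\end{theorem}

\begin{remark}
The lower bound diverges as $c\to0$, even for fixed $d$. Hence some condition like \eqref{eq:strength} is necessary for a finite exchange rate.
\end{remark}

The lower bound uses the hypothesis that one node is isolated. One might expect a smaller rate for the total posterior error, where the closest of all wrong graphs sets the exponent. For single-node interventions the limit is the same. If $S^*$ is complete, every other DAG omits one of its edges. So $1-\pi(S^*\mid\mixdata)$ decays with the positive exponent $D(\eta):=\min_{S\ne S^*}D_S(\eta)$.

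\begin{theorem}\label{thm:complete}
Let $k=1$, $d\ge5$ and $c>0$. There is a sequence of models on a complete DAG, with $y_i^2=c\sigma_i^2$, along which, for every $\eta\in[0,1)$,
\[
\frac{D(\eta)}{D(0)}\longrightarrow\bar\eta+R^\circ\eta,
\qquad
R^\circ:=\frac{d}{c+2+(d-4)\frac c{1+c}}.
\]
Here $R^\circ\to1+1/c$ as $d\to\infty$. If $d>c^2-c+2$, the maximizers of $D(\eta)$ tend to $1$ along the sequence.
\end{theorem}

\section{Interpretation}

\subsection{Analysis of the Exchange Rate}

By \eqref{eq:defR}, optimizing $\eta$ improves on a purely interventional design by a factor of at most $\max\{1,R_{d,k}(c)\}$, even if $\eta$ is chosen with knowledge of the true model. Table~\ref{tab:rate} evaluates the bounds of Theorem~\ref{thm:rate}. With $1000$ nodes and single interventions at two standard deviations, no allocation of controls raises any exponent by more than $26\%$.

\begin{table}[h]
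\centering
\begin{tabular}{lccc}
\toprule
Amplitude in standard deviations, $\sqrt c$ & $1/2$ & $1$ & $2$\\
\midrule
Lower bound on $R_{1000,1}(c)$ & 4.99 & 1.99 & 1.22\\
Upper bound on $R_{1000,1}(c)$ & 5.08 & 2.02 & 1.26\\
\bottomrule
\end{tabular}
\caption{The exchange rate for $d=1000$ and $k=1$, rounded outward.}\label{tab:rate}
\end{table}

\subsection{Application to Experimental Design}

An experiment removes only a fraction $k/d$ of the mechanisms, which might suggest an exchange rate near $1$. This overlooks the change in the inputs of the remaining mechanisms. In the extremal model, many nodes are near-copies of one signal $X_1$, and an outcome responds to
\[
Z=X_1+\frac1{k+c}\sum_l(X_l-X_1).
\]
Without intervention, $Z\approx X_1$. Clamping any $k$ copies cancels part of the signal and reduces the second moment of $Z$ by the factor $c/(k+c)$. Almost every experiment is therefore less informative about this response than an observation. Perturbing more nodes at once makes controls more valuable in the worst case, unless the amplitudes grow like $\sqrt k$.

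\section{Conclusions}

In a large linear Gaussian network, one observational sample is worth at most about $1+k/c$ randomly targeted interventional samples, and this constant is sharp. The bound holds for every structural hypothesis, because it holds for every pair of acyclic models.

We have not determined $R_{d,k}(c)$ exactly for finite $d$, and we did not optimize $K_{d,k}$. For $k\ge2$ we prove sharpness for one hypothesis, and leave open whether the total posterior error attains it. The extremal models have nearly deterministic mechanisms, so well-conditioned networks may have a smaller rate.

\appendix

\section{Some Lemmata}

We write $|\cdot|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms of vectors, and $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms of matrices. Let
\[
f(t):=\tfrac12(t^2-1)-\log t\ \ge\ \tfrac12(t-1)^2,\qquad t>0.
\]
We use Mirsky's inequality in the following form. If two matrices $F,F'$ of the same size have decreasingly ordered singular values $s,s'$, then $|s-s'|\le\|F-F'\|$ and $\|s-s'\|_1\le\|F-F'\|_*$. Both bounds persist if the same entries are appended to $s$ and $s'$ and the vectors are sorted again, since sorting does not increase either distance.

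Put $B=\mathrm{Diag}(\tau)^{-1}(\Id-A^\top)$, define $B^*$ likewise, and let $M=B(B^*)^{-1}$. For a target set $I$, let $J$ be its complement. Let $E_I,E_J$ be the matrices selecting the coordinates in $I,J$, and let $M_J=E_JM$. Define
\[
L_I=B_{JJ}(B^*_{JJ})^{-1},\qquad G_I=B_{JI}-L_IB^*_{JI},\qquad \Delta_I=M_J-L_IE_J,
\]
and denote the columns of $G_I$ by $g_{I,i}$, $i\in I$. In Appendices A--C, $\E$ averages over $I$.

\begin{lemma}\label{lem:matrix}
We have $\det M>0$, $\det L_I>0$ and $\E\log\det L_I=(1-p)\log\det M$. Moreover,
\begin{align}
2\Dobs&=\|M\|^2-d-2\log\det M,\label{eq:obs}\\
2\Dint&=\E\Big[\|L_I\|^2+\sum_{i\in I}y_i^2|g_{I,i}|^2\Big]-(d-k)-2(1-p)\log\det M.\label{eq:int}
\end{align}
There are unit vectors $o_i$ with $\Delta_I=\sum_{i\in I}\sigma_i\,g_{I,i}\,o_i^\top$, and consequently
\begin{equation}\label{eq:nuclear}
\|\Delta_I\|_*^2\le\frac kc\sum_{i\in I}y_i^2|g_{I,i}|^2.
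\end{equation}
\end{lemma}

\begin{proof}
Each of $B,B^*$ is triangular in its own causal order, so its principal minors are products of diagonal entries. Hence $\det M=\prod_j\tau_j^*/\tau_j$ and $\det L_I=\prod_{j\in J}\tau_j^*/\tau_j$. Each $j$ belongs to $J$ with probability $1-p$, which gives the first claim.

Under $P_{\theta^*}$, the vector $\xi=B^*X$ is standard normal and $BX=M\xi$. This gives \eqref{eq:obs}. Comparing the $J$ and $I$ columns shows that
\begin{equation}\label{eq:split}
E_JB=L_IE_JB^*+G_IE_I.
\end{equation}
Under $P_{\theta^*}^{I,Y}$, the vector $\xi_J=E_JB^*X$ is standard normal, and $E_JBX=L_I\xi_J+G_IY$. So twice the divergence given $(I,Y)$ equals $\|L_I\|^2+|G_IY|^2-(d-k)-2\log\det L_I$. Averaging over the signs and over $I$ gives \eqref{eq:int}.

Multiplying \eqref{eq:split} by $(B^*)^{-1}$ gives $\Delta_I=G_IE_I(B^*)^{-1}$. Row $i$ of $(B^*)^{-1}$ has norm $\sigma_i$, which gives the stated form. Then $\|\Delta_I\|_*\le\sum_{i\in I}\sigma_i|g_{I,i}|$, and \eqref{eq:nuclear} follows from Cauchy--Schwarz and \eqref{eq:strength}.
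\end{proof}

\begin{lemma}\label{lem:lip}
If $w,v\in(0,\infty)^d$ and $\prod_lw_l\le1\le\prod_lv_l$, then
\[
\sqrt{(|w|^2-d)_+}\le\sqrt{|v|^2-d}+\|w-v\|_1.
\]
\end{lemma}

\begin{proof}
Move $w$ toward the coordinatewise maximum of $w$ and $v$ until its product is $1$. Then move $v$ toward the coordinatewise minimum until its product is $1$. Neither step decreases the left side or increases the right side. So we may assume that both products are $1$.

Let $x_l(t)=w_l^{1-t}v_l^t$ and $F(t)=|x(t)|^2-d$ for $t\in[0,1]$. Then $\prod x_l=1$, $\sum\dot x_l/x_l=0$ and $\int_0^1\|\dot x\|_1\,dt=\|w-v\|_1$. Let $a,b$ be the largest and smallest coordinates of $x(t)$. Apply the arithmetic--geometric mean inequality to the numbers $x_l^2$, with $a^2$ and $b^2$ both replaced by $ab$. This gives Tung's bound $(a-b)^2\le F$. Since $|z-ab/z|\le a-b$ for $z\in[b,a]$,
\[
|\dot F|=2\Big|\sum_l\Big(x_l-\frac{ab}{x_l}\Big)\dot x_l\Big|\le2\sqrt F\,\|\dot x\|_1.
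\]
Integrate the derivative of $\sqrt{F+\varepsilon}$ and let $\varepsilon\downarrow0$.
\end{proof}

The next two lemmas are needed only for \eqref{eq:single}. For a matrix $F$, let $\mathrm{vol}(F)=\det(FF^\top)^{1/2}$.

\begin{lemma}\label{lem:rankone}
Let $F\in\mathbb R^{(d-1)\times d}$ have full row rank and singular values in $[\beta,a]$, where $\beta\ge0$. Let $T\in\mathbb R^{d-1}$, let $o\in\mathbb R^d$ be a unit vector, and put $\nu=\mathrm{vol}(F-To^\top)/\mathrm{vol}(F)$. Then
\[
\|F-To^\top\|^2+c|T|^2\ \ge\ \|F\|^2-\frac{(a-\beta)^2}{1+c}+2a\beta(\nu-1).
\]
\end{lemma}

\begin{proof}
By orthogonal invariance, take $F=[\Lambda,0]$ with $\Lambda$ positive and diagonal. Split $o=(o',o'')$ accordingly and put $\lambda=a\beta$. The Cauchy--Binet formula gives
\[
\nu^2=(1-o'^\top\Lambda^{-1}T)^2+|o''\Lambda^{-1}T|^2.
\]
Hence $\nu=\alpha(1-o'^\top\Lambda^{-1}T)+o''\zeta^\top\Lambda^{-1}T$ for a scalar $\alpha$ and a vector $\zeta$ with $\alpha^2+|\zeta|^2=1$. With $z=(\Lambda-\lambda\alpha\Lambda^{-1})o'+\lambda o''\Lambda^{-1}\zeta$, expanding and completing the square gives
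\begin{align*}
\|F-To^\top\|^2+c|T|^2-\|F\|^2-2\lambda(\nu-1)&=(1+c)|T|^2-2T^\top z+2\lambda(1-\alpha)\\
&\ge-\frac{|z|^2}{1+c}+2\lambda(1-\alpha).
\end{align*}
The vector $z$ is the image of a unit vector under $[\Lambda-\lambda\alpha\Lambda^{-1},\ \lambda|\zeta|\Lambda^{-1}]$. Maximizing over the diagonal entries $t\in[\beta,a]$ of $\Lambda$,
\[
|z|^2\le\max_t\Big(t^2+\frac{\lambda^2}{t^2}\Big)-2\lambda\alpha\le a^2+\beta^2-2\lambda\alpha=(a-\beta)^2+2\lambda(1-\alpha).
\]
Since $\lambda(1-\alpha)\ge0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $a=s_1\ge\dots\ge s_d=b>0$ have product $1$. Put $\phi=\sum f(s_l)$, $\tilde\phi=\sum f(1/s_l)$ and $\lambda=\big(\frac{a^2+b^2}2-\phi\big)_+$. Then
\[
\lambda\le ab,\qquad(a-\lambda/a)^2\le2\phi,\qquad\lambda\tilde\phi\le2\phi.
\]
\end{lemma}

\begin{proof}
Let $x=\log(ab)$, $\psi=\sum_{1<l<d}f(s_l)$, $G=(a-b)^2/2$ and $h(t)=e^t-1-t$. Then
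\[
\phi=G+h(x)+\psi,\qquad\lambda=(1+x-\psi)_+\le e^x=ab.
\]
Therefore $(a-\lambda/a)^2\le a^2-2\lambda+b^2\le2\phi$.

For the last claim assume $\lambda>0$. Comparing power series shows that $h(-t)\le\max\{1,e^{-t}\}h(t)$ for all real $t$. As $f(s)=h(2\log s)/2$ and $b\le1$, this gives $f(1/s_l)\le b^{-2}f(s_l)$. Also $b^{-2}\le e^{-x}(a/b+b/a)=2e^{-x}+2e^{-2x}G$. Since $f(1/a)+f(1/b)=e^{-2x}G+h(-x)$,
\[
\lambda\tilde\phi\le\lambda(1+2\psi)e^{-2x}G+\lambda h(-x)+2\lambda e^{-x}\psi.
\]
The first term is at most $2G$, because $\lambda(1+2\psi)\le\frac12e^{2\lambda-1}e^{2\psi}=\frac e2e^{2x}$. The third is at most $2\psi$. For $x\le0$, the second is at most $e^xh(-x)\le h(x)$. For $x\ge0$, the bound $e^{-x}\le1/(1+x)$ shows that it is at most $(1+x)h(-x)\le x^2\le2h(x)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exponent}}

\begin{proof}
Let $\hat\mu_j$ be the fraction of samples in which $j$ is not a target, and let $N\hat\Gamma_j$ be the sum of $XX^\top$ over those samples. Up to a term common to all models, the log-likelihood divided by $N$ is
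\[
\ell_N(\theta)=\sum_j\Big[\hat\mu_j\log B_{jj}-\tfrac12(B\hat\Gamma_jB^\top)_{jj}\Big].
\]
By the strong law, $\hat\mu_j\to\mu$ and $\hat\Gamma_j$ converges to the matrix of $Q_{j,\eta}$. That matrix is positive definite, because under an intervention $X$ is an invertible linear image of $(\xi_J,Y)$ and all $y_i\ne0$. Thus $\ell_N$ converges locally uniformly to a continuous function $\ell$, and $\ell(\theta^*)-\ell(\theta)=\eta\Dobs(\theta)+\bar\eta\Dint(\theta)$.

Maximizing row by row gives $\max_{\Theta_S}\ell=-\frac\mu2\sum_j[1+\log(r_j(S)/\mu)]$, which proves \eqref{eq:DS}. The same calculation for $\ell_N$ shows that $\max_{\Theta_S}\ell_N\to\max_{\Theta_S}\ell$. The marginal likelihood of $S$ is at most the maximum likelihood, and at least the integral over a small ball around the maximizer of $\ell$. Hence $N^{-1}\log\int e^{N\ell_N}d\pi(\theta\mid S)\to\max_{\Theta_S}\ell$ almost surely. There are finitely many DAGs, so \eqref{eq:exponent} follows.

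If $S$ contains $S^*$, then $D_S(\eta)=0$. Conversely, $D_S(\eta)=0$ gives $\Dint(\theta)=0$ for some $\theta\in\Theta_S$. Then the interventional means agree for all signs, so $G_I=0$ and $\Delta_I=0$ for every $I$. Hence $M_{JI}=0$ for every $I$, so $M$ is diagonal and $A=A^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:ineq}: any number of targets}\label{app:general}

\begin{proof}
\textbf{Normalization.} By \eqref{eq:obs} and \eqref{eq:int}, if $\det M=1$, then replacing $B$ by $tB$ changes the divergences to
\[
t^2\Dobs+d\,f(t)\qquad\text{and}\qquad t^2\Dint+(d-k)f(t).
\]
So an inequality $\Dint\ge\kappa\Dobs$ with $\kappa\le1-p$ need only be proved for $\det M=1$. Both \eqref{eq:main} and \eqref{eq:single} have this form. We assume $\det M=1$ from now on, so that $\E\log\det L_I=0$.

Let $s$ be the decreasing vector of singular values of $M$, and let $C=MM^\top$. Let $u^I,v^I\in\mathbb R^d$ list the singular values of $M_J$ and $L_I$ respectively, each with $k$ ones appended, in decreasing order. Define nonnegative numbers $\Phi,\cA,\cB$ by
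\[
\Phi^2=|s|^2-d=2\Dobs,\qquad\cA^2=\E|v^I|^2-d,\qquad\cB^2=\E\|\Delta_I\|_*^2,
\]
and put $\Xi=\cA+\cB$. Since $\Phi^2=2\sum f(s_l)$ and $\cA^2=2\E\sum f(v_l^I)$, these are well defined. Together with Mirsky's inequality, the same identities give
\begin{equation}\label{eq:basic}
|s-\mathbf1|\le\Phi,\qquad\E|v^I-\mathbf1|^2\le\cA^2,\qquad\|u^I-v^I\|_1\le\|\Delta_I\|_*.
\end{equation}
By \eqref{eq:int}, \eqref{eq:nuclear} and Cauchy--Schwarz,
\[
2\Dint\ge\cA^2+\frac ck\cB^2\ge\frac{\Xi^2}{1+k/c}.
\]
It therefore suffices to show that $\Xi^2\ge q\Phi^2/18$ and $\Xi\ge(1-8p^{1/4})\Phi$.

\medskip\noindent\textbf{Step 1: a bound for large $\Phi$.} The operator norm of $L_I$ is at most $1+|v^I-\mathbf1|$. Hence
\[
\|M_J\|^2\le\|L_I\|^2+2\big(1+|v^I-\mathbf1|\big)\|\Delta_I\|_*+\|\Delta_I\|_*^2.
\]
Taking expectations and subtracting $d-k$ gives $(1-p)\Phi^2\le\Xi^2+2\cB\le\Xi^2+2\Xi$. That is,
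\begin{equation}\label{eq:large}
\Xi\ge\sqrt{1+(1-p)\Phi^2}-1.
\end{equation}

\medskip\noindent\textbf{Step 2: $\Xi^2\ge q\Phi^2/18$.} If $\Phi\ge1$, then \eqref{eq:large} gives $\Xi\ge(1-p)\Phi/(1+\sqrt2)$. This suffices because $(1-p)^2\ge q$.

Suppose that $\Phi<1$. Then $2f(s_l)\le1$, so $e^{-2}\le s_l^2\le4$ for all $l$. The ratio $(x-1-\log x)/(x-1)^2=\int_0^1\frac{t\,dt}{1+t(x-1)}$ decreases in $x$ and is less than $2$ at $x=e^{-2}$. Hence $\Phi^2\le2\|C-\Id\|^2$. Each entry of $C$ appears in $C_{JJ}=M_JM_J^\top$ with probability at least $q$, and $u_l^I\le2$. So \eqref{eq:basic} and Minkowski's inequality give
\[
q\,\|C-\Id\|^2\le\E\|C_{JJ}-\Id\|^2\le9\,\E|u^I-\mathbf1|^2\le9\,\Xi^2.
\]

\medskip\noindent\textbf{Step 3: the effect of deleting rows.} Let $H=C^{1/2}$ and $W=H-\Id$, so that $\|W\|\le\Phi$. The matrices $M_J$ and $E_JH$ have the same singular values. Now $E_JH$ is at Frobenius distance $\|W_{JI}\|$ from $H_{JJ}E_J$. The block matrix $H_{JJ}\oplus\Id_k$ is at distance $(2\|W_{JI}\|^2+\|W_{II}\|^2)^{1/2}$ from $H$. Two applications of Mirsky's inequality give $|u^I-s|\le(1+\sqrt2)\|E_IW\|$, and so
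\[
\E|u^I-s|^2\le6p\,\Phi^2.
\]
Put $u=\E u^I$ and $z=u-s$. Since $\E|u^I|^2=|s|^2-p\Phi^2$, we have $2\langle s,z\rangle=-p\Phi^2-\E|u^I-s|^2$. Therefore
\begin{equation}\label{eq:delete}
-7p\,\Phi^2\le2\langle s,z\rangle\le0,\qquad
\omega:=\sum_l|s_l-1|\,|z_l|\le\tfrac52\sqrt p\,\Phi^2.
\end{equation}

\medskip\noindent\textbf{Step 4: restoring the product.} We lower $u$ slightly to a vector $w$ of product at most $1$. Set $w'_l=\min\{u_l,s_l\}$ if $s_l<\frac12$, and $w_l'=u_l$ otherwise. Then $\|u-w'\|_1\le2\omega$, and for every $l$,
\[
\log(w_l'/s_l)\le s_lz_l+3|s_l-1|\,|z_l|.
\]
Indeed, for $s_l<\frac12$ the left side is nonpositive and the right side is nonnegative. For $s_l\ge\frac12$ the left side is at most $z_l/s_l$, and $|1/s_l-s_l|\le3|s_l-1|$. Summing and using \eqref{eq:delete} gives $\prod w_l'\le e^{3\omega}$.

Obtain $w$ by multiplying the last coordinate of $w'$ by $e^{-3\omega}$. That coordinate is at most $1$, since every $u^I$ contains a one. So $\prod w_l\le1$ and $\|u-w\|_1\le5\omega$. Moreover, $w$ differs from $u$ only in coordinates where $s_l\le1$. Thus
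\begin{equation}\label{eq:w}
|w|^2-d\ge\Phi^2+2\langle s,z\rangle-2\langle s,u-w\rangle\ge(1-7p)\Phi^2-10\omega\ge(1-32\sqrt p)\Phi^2.
\end{equation}

\medskip\noindent\textbf{Step 5: $\Xi\ge(1-8p^{1/4})\Phi$.} We may assume that $p^{1/4}\le\frac18$. Put $v=\E v^I$. By Jensen's inequality and \eqref{eq:basic},
\[
\sum_l\log v_l\ge\E\log\det L_I=0,\qquad|v|^2-d\le\cA^2,\qquad\|u-v\|_1\le\cB.
\]
Lemma~\ref{lem:lip} and \eqref{eq:w} now give $(1-32\sqrt p)\Phi\le\Xi+5\omega$. Hence
\[
\Xi\ge\big(1-4p^{1/4}-\tfrac{25}2\sqrt p\,\Phi\big)\Phi.
\]
This proves the claim when $\Phi\le p^{-1/4}/4$. For larger $\Phi$, \eqref{eq:large} gives $\Xi\ge(1-p)\Phi-1\ge(1-p-4p^{1/4})\Phi$, which also suffices. This proves \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:ineq}: a single target}

\begin{proof}
Keep the normalization and notation of Appendix~\ref{app:general}. Apply Lemma~\ref{lem:scalar} to $s$, so that $\phi=\Dobs$, and put $\beta=\lambda/a\le b$. For $I=\{i\}$, the singular values of $M_J$ lie in $[b,a]$. Apply Lemma~\ref{lem:rankone} with $F=M_J$, $T=\sigma_ig_{I,i}$ and $o=o_i$, so that $F-To^\top=L_IE_J$. Using \eqref{eq:strength} and $\nu-1\ge\log\nu$,
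\[
\|L_I\|^2+y_i^2|g_{I,i}|^2\ge\|M_J\|^2-\frac{2\phi}{1+c}+2\lambda\log\det L_I-\lambda\log\det C_{JJ}.
\]
Since $\det C=1$, we have $\det C_{JJ}=(C^{-1})_{ii}$. Therefore
\[
\E\log\det C_{JJ}\le\frac{\operatorname{tr}C^{-1}-d}d=\frac{2\tilde\phi}d.
\]
Also $\E\|M_J\|^2-(d-1)=2\phi(1-1/d)$ and $\E\log\det L_I=0$. By \eqref{eq:int} and Lemma~\ref{lem:scalar},
\[
\Dint\ge\Big(1-\frac1d-\frac1{1+c}\Big)\phi-\frac{\lambda\tilde\phi}d\ge\Big(\frac c{1+c}-\frac3d\Big)\phi.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

\begin{proof}
If $\Dobs(\theta)\le R\,\Dint(\theta)$ for all $\theta$, then \eqref{eq:defR} follows by minimizing in \eqref{eq:DS}. So Theorem~\ref{thm:ineq} gives both upper bounds.

For the lower bound, let the $\xi_l$ be independent standard normal variables. Take $y_i^2=c\sigma_i^2$ in the model
\[
X_1=\xi_1,\qquad X_l=X_1+\varepsilon\xi_l\quad(1<l<d),\qquad X_d=\delta Z+\xi_d,
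\]
where $Z=X_1+\beta\sum_{1<l<d}(X_l-X_1)$ and $\beta=1/(k+c)$. Let $\cH$ consist of the DAGs in which $d$ is isolated.

Node $d$ has no children in the true graph or in any graph of $\cH$. So the terms $j<d$ of \eqref{eq:DS} add up to an average of relative entropies between laws of the first $d-1$ variables. Their sum is nonnegative, and it vanishes for the true subgraph. Hence
\[
D_\cH(\eta)=\frac\mu2\log\Big(1+\frac{\delta^2Q_{d,\eta}(Z)}\mu\Big).
\]
As $\delta\to0$, the ratio $D_\cH(\eta)/D_\cH(0)$ tends to $\bar\eta+\eta\,\E_{\rm obs}[Z^2]/Q_{d,0}(Z)$. Thus $R_{d,k}(c)\ge\E_{\rm obs}[Z^2]/Q_{d,0}(Z)$.

Now let $\varepsilon\to0$. Then $\E_{\rm obs}[Z^2]\to1$. Given a target set containing neither $1$ nor $d$, the second moment of $Z$ tends to
\[
(1-k\beta)^2+ck\beta^2=\frac c{k+c}.
\]
Given a target set containing $1$ but not $d$, it tends to
\[
c\big(1-(k-1)\beta\big)^2+c(k-1)\beta^2=\frac c{k+c}\Big(1+\frac{c(1+c)}{k+c}\Big).
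\]
The second case has probability at most $k/d$. So $\lim_{\varepsilon\to0}Q_{d,0}(Z)\le\frac c{k+c}\big(1+\frac{c(1+c)}d\big)$, which gives the lower bound.
\end{proof}

\section{Proof of Theorem \ref{thm:complete}}

\begin{proof}
We make $1\to d$ the only edge that is hard to detect. The copies of $X_1$ are routed through a node of large variance, so that a wrong graph cannot use them as substitutes for $X_1$. Throughout, $y_i^2=c\sigma_i^2$.

\medskip\noindent\textbf{Step 1: the first $d-1$ nodes.} Consider
\begin{gather*}
X_1=\xi_1,\qquad X_2=\varepsilon^{-1}\xi_2,\qquad X_3=X_1+X_2+\varepsilon\xi_3,\\
X_l=X_3-X_2+\varepsilon\xi_l\quad(4\le l<d).
\end{gather*}
Let $V(\eta)$ be the minimum of $Q_{d,\eta}(Z)$ over $Z\in X_1+\mathrm{span}(X_2,\dots,X_{d-1})$. It does not depend on the mechanism of the sink $d$. We claim that, for each $\eta<1$,
\begin{equation}\label{eq:V}
\lim_{\varepsilon\to0}V(\eta)=\eta+\frac{\bar\eta}d\Big(c+2+(d-4)\frac c{1+c}\Big)=\eta+\frac{\bar\eta}{R^\circ}.
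\end{equation}
Write $Z=\sum_{l<d}z_l\rho_l$ in terms of the residuals
\[
\rho_1=X_1,\qquad\rho_2=X_2,\qquad\rho_3=X_3-X_1-X_2,\qquad\rho_l=X_l-X_3+X_2\quad(l\ge4).
\]
The constraint on $Z$ is $z_1-z_3=1$. Under an intervention on $i$, the residuals $\rho_l$ with $l\ne i$ remain independent noises. The remaining one is $Y$ for $i\le2$, $Y-\rho_1-\rho_2$ for $i=3$, and $Y-\rho_1-\rho_3$ for $i\ge4$. This gives the following lower bounds on the second moment of $Z$:
\begin{center}
\begin{tabular}{ll}
\toprule
Target & Lower bound\\
\midrule
none, or node $2$ & $z_1^2$\\
node $1$ & $cz_1^2$\\
node $3$ & $1+cz_3^2/\varepsilon^2$\\
node $l$, $4\le l<d$ & $(z_1-z_l)^2+cz_l^2\ \ge\ \frac c{1+c}z_1^2$\\
\bottomrule
\end{tabular}
\end{center}
For $z_1=1$, $z_2=z_3=0$ and $z_l=1/(1+c)$, $l\ge4$, all these bounds are attained up to $O(\varepsilon^2)$. This proves the upper bound in \eqref{eq:V}. In particular $V(\eta)$ is bounded, so the row for node $3$ forces $z_3\to0$ and $z_1\to1$ at the minimizer. The table then gives the lower bound in \eqref{eq:V}.

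Fix a finite set $\mathcal E\subset[0,1)$ containing $0$. The quantity $V(\eta)$ is continuous in the weights. So we may choose $\varepsilon$ small, and then give small nonzero weights to all missing edges $i\to j$ with $i<j<d$. This makes $V(\eta)/V(0)$ as close as we wish to $\bar\eta+R^\circ\eta$ on $\mathcal E$. Fix these choices.

\medskip\noindent\textbf{Step 2: the last node.} Set
\[
X_d=\delta X_1+X_2+\dots+X_{d-1}+\xi_d.
\]
For $\delta\ne0$ the graph $S^*$ is complete. Let $S^0$ be $S^*$ without the edge $1\to d$. By \eqref{eq:DS},
\[
D_{S^0}(\eta)=\frac\mu2\log\Big(1+\frac{\delta^2V(\eta)}\mu\Big)=\frac{\delta^2}2V(\eta)+O(\delta^4).
\]
The graph $S^0$ contains the path $1\to2\to\dots\to d$, so its only proper acyclic supergraph is $S^*$. Every $S\notin\{S^0,S^*\}$ therefore omits an edge of $S^0$. By Lemma~\ref{lem:exponent}, $D_S(\eta)>0$ at $\delta=0$, and by \eqref{eq:DS} it is continuous in $\delta$. Hence $D(\eta)=D_{S^0}(\eta)$ on $\mathcal E$ for all small $\delta\ne0$, and $D(\eta)/D(0)\to V(\eta)/V(0)$ as $\delta\to0$.

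\medskip\noindent\textbf{Step 3: conclusion.} Let $\mathcal E$ increase to the rationals in $[0,1)$ while the tolerances decrease to zero. This gives a sequence of models with the stated limit at every rational $\eta$. Each $D$ is a minimum of affine functions of $\eta$, hence concave, so the convergence extends to all of $[0,1)$.

Finally, $R^\circ>1$ exactly when $d>c^2-c+2$. In that case, for any $\eta_1<\eta_2<1$ we eventually have $D(\eta_1)<D(\eta_2)$. By concavity, every maximizer then exceeds $\eta_1$.
\end{proof}

\end{document}
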